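\documentclass[11pt]{amsart}
\usepackage{algorithm,algorithmic,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\def\b{\beta}
\def\l{\lambda}
\def\d{\delta}
\def\e{\varepsilon}
\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title[Exact optimization over all blocks]{Exact optimization over all blocks in group lasso and sparse group lasso for linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The group lasso and the sparse group lasso are penalized regression methods for covariates that come in groups. When all groups but one are held fixed, the optimum can be found by a univariate line search, for which accuracy $\e$ costs on the order of $\log\log(1/\e)$ Newton steps. For the full problem, existing worst-case bounds grow at least like $\log(1/\e)$, and faster rates are known only locally. We present the Anchored Newton (AN) algorithm, which attains the doubly logarithmic rate for all groups at once, from a cold start and for every design. Combined with the recent strongly polynomial algorithm for linear programming, it uses a number of arithmetic operations that is polynomial in both the number and the sizes of the groups. For rational data it determines the selected groups and all signs exactly in polynomially many operations. We also show that exact group selection is polynomial-time equivalent to finding the sign of an integer given by an arithmetic circuit.
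\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response, and let $X=(X_1\ \dots\ X_K)\in\R^{n\times p}$ be a design whose columns $x_1,\dots,x_p$ are divided into groups of sizes $p_1,\dots,p_K$. We study the minimization of
\begin{equation}\label{eqn:L}
L(\b)=\tfrac12\|y-X\b\|_2^2+\l_1\sum_{k=1}^K\|\b_k\|_2+\l_2\|\b\|_1\;\;,
\end{equation}
where $\l_1>0$. This is the group lasso if $\l_2=0$ \citep{YL} and the sparse group lasso if $\l_2>0$ \citep{FHT}. Write $\hat L$ for the minimum and $\hat B$ for the set of minimizers. All minimizers have the same fitted values $\hat y$.

\citet{FD}, and earlier \citet{Puig}, showed that a single block of the group lasso is solved exactly by one univariate line search. For a block of the sparse group lasso, Foygel and Drton use up to $3^{p_k}$ line searches, one per sign vector. The optimum is usually irrational, so the computational meaning of `exact' is that the root can be found by Newton's method, which eventually doubles the number of correct digits at each step. This advantage is lost when the block updates are cycled to solve the full problem.

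Our main result is that all blocks can be optimized together at the rate of a single line search. By an \emph{operation} we mean an exact addition, subtraction, multiplication, division or comparison of real numbers. Logarithms are in base two. Let $\l_*$ be the smallest positive number among $\l_1,\l_2$, and put
$$N=n+2p\;\;,\qquad \kappa=2+\|y\|_2\max_j\|x_j\|_2/\l_*\;\;.$$

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic algorithm with the following property. For any real data $(X,y)$, any grouping, any $\l_1>0$, $\l_2\geq0$, and any $\e\in(0,\frac14]$, the algorithm returns $\b$ with
$$\tfrac12\|X\b-\hat y\|_2^2\leq L(\b)-\hat L\leq\e\|y\|_2^2$$
after at most $(N\log\kappa)^C+N^C\log\log(1/\e)$ operations.
\end{theorem}

The number $\kappa$ only compares the penalty with the scale of the data. For instance, if $y$ and all columns have norm $\sqrt n$ and $\l_*\geq1$, then $\kappa\leq n+2$, and the bound is $N^{O(1)}\log\log(1/\e)$. The bound involves no smallest singular value, smallest nonzero coefficient, or margin in the subgradient conditions, and the minimizer need not be unique. The order in $\e$ is optimal already for one group of size two.

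The doubly logarithmic rate is what makes exact selection possible. With many groups, whether a group is selected can depend on a doubly exponentially small quantity, so a bound of order $\log(1/\e)$ gives only an exponential guarantee. We obtain a polynomial one, and we identify the bit complexity of the problem up to polynomial-time reductions.

Section~\ref{sec:prior} reviews earlier methods and states the result on linear programming that we use. Section~\ref{sec:AN} presents the algorithm, Section~\ref{sec:exact} treats exact selection, and Section~\ref{sec:disc} discusses the limits of the results. The proofs are collected in the Appendix (Section~\ref{sec:app}).

\section{Prior work}\label{sec:prior}

\subsection{Group-wise descent}

The Single Line Search algorithm of \citet{FD} diagonalizes $X_k^\top X_k$ and then finds $\|\b_k\|_2$ as the root of a decreasing function. \citet{QSG} treat the same update as a trust region problem, and \citet{YH} give a convergent Newton method for it with a quadratic rate. For the trust region problem itself, a worst-case bound of order $\log\log(1/\e)$ is due to \citet{Ye}. For the sparse group lasso, \citet{YJ} replace the enumeration of sign vectors by a bracketed scalar search, in which each trial value requires a strongly convex inner problem. These results concern one block, and the quadratic rate does not pass to the outer cycle.

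\subsection{Global descent}

Problem~(\ref{eqn:L}) is a second-order cone program, so interior point methods solve it at a cost proportional to $\log(1/\e)$ \citep{NN}. Newton-type methods converge superlinearly even when the minimizer is not unique \citep{YZS,ZZST}. Their rates rest on error bounds with data-dependent constants, and do not bound the time until fast convergence begins in terms of the size of the problem. To our knowledge, no bound polynomial in $N$, $\log\kappa$ and $\log\log(1/\e)$ was known when the number of groups is unrestricted.

\subsection{Exact computation}

We use the following solution of Smale's ninth problem as a black box. It is due to OpenAI (2026); we take the attribution and the explicit bound from \citet{LP}.

\medskip
\noindent{\bf Theorem LP.} {\it A linear program with real coefficients, $a$ inequalities and $b$ variables can be solved deterministically in $O(ba^2+a^{50})$ operations.}
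\medskip

This does not by itself give Theorem~\ref{thm:main}. The polyhedral approximation of the Euclidean norm due to \citet{BN} has size proportional to $\log(1/\e)$, whereas the sizes of our linear programs do not depend on $\e$.

The problem PosSLP asks whether the integer computed from the constant $1$ by a given sequence of additions, subtractions and multiplications is positive. \citet{ABKM} showed that the decision problems with binary input that can be solved in polynomially many operations, using rational constants, are those in $\mathrm{P}^{\mathrm{PosSLP}}$. \citet{TV} reduced PosSLP to semidefinite feasibility. \citet{ESY} combined Newton's method with root separation to place a class of probabilistic fixed point problems in $\mathrm{P}^{\mathrm{PosSLP}}$. Section~\ref{sec:exact} follows the general plans of these last two papers.

\section{The AN algorithm for the group lasso and sparse group lasso}\label{sec:AN}

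The case $y=0$ is trivial. Otherwise, dividing $y,\l_1,\l_2$ by $\|y\|_1$ rescales the problem without changing $\kappa$, so we assume $n^{-1/2}\leq\|y\|_2\leq1$. Let $M$ be the least power of two with
$$M\geq100N\quad\text{and}\quad M\geq2\max_j\|x_j\|_2/\l_*\;\;.$$
Then $\log M=O(\log(N\kappa))$.

Put $w_0=y-X\b$ and $w_k=\l_1\b_k$ for $1\leq k\leq K$. If $\l_2=0$, set $m=K$. Otherwise set $m=K+p$, and let $w_{K+j}$ be $\l_2$ times the $j$th entry of $\b$. As in iteratively reweighted least squares, we introduce weights $t=(t_1,\dots,t_m)\geq0$, fix $t_0=1$, and define for $z=(\b,t)$
$$G(z)=\sum_{k=0}^m\frac{\|w_k\|_2^2}{2t_k}+\frac12\sum_{k=1}^mt_k\;\;,\qquad \Delta(z)=G(z)-\hat L\;\;.$$
Here $0/0=0$, and $a/0=\infty$ for $a>0$. The function $G$ is convex. Its minimum over $t$ is $L(\b)$, attained at $t_k=\|w_k\|_2$. Each $\hat\b\in\hat B$ thus gives a minimizer $\hat z=(\hat\b,\hat t)$ of $G$, with $\hat t_k\leq L(0)\leq1$. For any vectors $v=(v_0,\dots,v_m)$ of the same sizes as the $w_k$, expanding squares gives
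\begin{equation}\label{eqn:split}
G(z)=\Lambda_v(z)+\sum_{k=0}^m\frac{\|w_k-t_kv_k\|_2^2}{2t_k}\;\;,
\end{equation}
where $\Lambda_v$ is the affine function
$$\Lambda_v(z)=\sum_{k=0}^m\left(v_k^\top w_k-\tfrac12t_k\|v_k\|_2^2\right)+\frac12\sum_{k=1}^mt_k\;\;.$$

We begin with the fact on which the method rests: an approximate solution determines a polytope that contains all minimizers and consists of approximate solutions. Let $\{\cdot\}_{\l_2}$ denote entrywise soft thresholding at $\l_2$. Given $\b^0$, define $v=v(\b^0)$ by
$$v_0=y-X\b^0\;\;,\qquad v_k=\frac{\{X_k^\top v_0\}_{\l_2}}{\l_1}\;\;,\qquad v_{K+j}=\frac{x_j^\top v_0-\{x_j^\top v_0\}_{\l_2}}{\l_2}\;\;,$$
where the last terms are present only if $\l_2>0$. For $\d>0$, let $\rho=M\d$ and
\begin{align*}
\ell&=\min\Big\{\Lambda_v(z)+\rho\sum_{k=0}^m\|w_k-t_kv_k\|_1\ :\ \b\in\R^p,\ t\in[0,1]^m\Big\}\;\;,\\
P(\b^0,\d)&=\Big\{z\ :\ t\in[0,1]^m,\ \ \Lambda_v(z)\leq\ell,\ \ \|w_k-t_kv_k\|_\infty\leq\rho t_k\ \text{ for } 0\leq k\leq m\Big\}\;\;.
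\end{align*}
The number $\ell$ is the value of a linear program.

\begin{theorem}\label{thm:polytope}
Take any $\b^0\in\R^p$ and $\d>0$.
\begin{itemize}
\item[i.] Every $z\in P(\b^0,\d)$ satisfies $\Delta(z)\leq NM^2\d^2$.
\item[ii.] If $L(\b^0)-\hat L\leq\d^2$, then $\hat z\in P(\b^0,\d)$ for every $\hat\b\in\hat B$.
\item[iii.] If $L(\b^0)-\hat L\leq\d^2$, then one further linear program, with $O(N\log M)$ variables and constraints, yields $\b$ with $L(\b)-\hat L\leq(M^{-8}\d)^2$.
\end{itemize}
\end{theorem}

We call part~iii the \emph{basic step}. It always works, but gains only a fixed number of digits. To gain more we use a regularized Newton step, in the spirit of stabilized sequential quadratic programming \citep{Wright}. Given $z^1=(\b^1,t^1)$ with $t^1>0$, and numbers $\mu,\theta>0$, put $\bar v_k=w_k(\b^1)/t_k^1$ and $r(z)^2=\sum_{k=1}^m(t_k/t_k^1-1)^2$. The step minimizes, without constraints, the quadratic function
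\begin{equation}\label{eqn:newton}
\Phi(z)=\Lambda_{\bar v}(z)+\sum_{k=0}^m\frac{\|w_k-t_k\bar v_k\|_2^2}{2t_k^1}+\frac\mu\theta\,r(z)^2\;\;.
\end{equation}

The difficulty lies in the choice of $z^1$, since $\Phi$ is a good model of $G$ only while the relative change in each weight is small. Procedure~\ref{alg:step} keeps upper bounds $W$ on the optimal weights, together with an earlier copy $R$ of these bounds. If $W_k$ has fallen far below $R_k$, it guesses that $\hat t_k$ is much smaller still. A linear program then finds an approximate solution that agrees with these guesses, which we call the \emph{anchor}. The Newton step is taken near the anchor, and its outcome is checked with Theorem~\ref{thm:polytope}. When the check fails, Algorithm~\ref{alg:AN} replaces the step by two steps that each gain half as many digits.

\begin{algorithm}[t]
\caption{Anchored Newton (AN) algorithm}\label{alg:AN}
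\begin{algorithmic}
\STATE \textbf{Input:} $X$, $y$, $\l_1$, $\l_2$, $\e$.
\STATE \textbf{Initialize:} $\b\Leftarrow0$, $\d\Leftarrow1$. Let $\eta_0=M^{-8}$ and $\eta_{j+1}=\eta_j^2$, and let $J$ be the least index with $\eta_J\leq\e$. Give each level $j=1,\dots,J$ its own vectors $W=R=(1,\dots,1)\in\R^m$.
\STATE Run \textsc{Advance}$(J)$ and output $\b$.
\STATE \textbf{Definition of} \textsc{Advance}$(j)$\textbf{:}
\IF{$j=0$}
\STATE Replace $\b$ by the result of the basic step, and set $\d\Leftarrow\eta_0\d$.
\ELSIF{Procedure~\ref{alg:step}, run with $\eta=\eta_j$ and the vectors of level $j$, succeeds}
\STATE Replace $\b$ by its result, and set $\d\Leftarrow\eta_j\d$.
\ELSE
\STATE Run \textsc{Advance}$(j-1)$ twice.
\ENDIF
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Procedure}
\begin{algorithm}[t]
\caption{Anchored step}\label{alg:step}
\begin{algorithmic}
\STATE For each $k=1,\dots,m$, find a point of $P(\b,\d)$ maximizing $t_k$.
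\STATE Average these $m$ points and add $\d^2$ to each of $t_1,\dots,t_m$. Call the result $z^c=(\b^c,t^c)$.
\STATE $W_k\Leftarrow\min\{W_k,mt_k^c\}$ for all $k$, and $F\Leftarrow\{k:W_k\leq\eta^8R_k\}$.
\STATE Find an anchor $z^a\in P(\b,\d)$ with $t^a\leq W$, and with $t_k^a\leq\eta^8W_k$ for all $k\in F$.
\STATE If there is no anchor, \emph{reset} $R\Leftarrow W$ and \textbf{fail}.
\STATE Minimize~(\ref{eqn:newton}) with $\mu=M^3\d^2$, $\theta=\eta^3$ and $z^1=(1-\theta)z^a+\theta z^c$, obtaining $(\b^+,t^+)$.
\STATE If $P(\b^+,\eta\d/M^2)$ is empty, \textbf{fail}. Otherwise return the $\b$-part of one of its points.
\end{algorithmic}
\end{algorithm}

If every anchored step failed, the algorithm would take $2^J$ basic steps. The next theorem shows that failures are rare, however long the algorithm runs.

\begin{theorem}\label{thm:fail}
In any run of Algorithm~\ref{alg:AN}:
\begin{itemize}
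\item[i.] Each call of \textsc{Advance}$(j)$ multiplies $\d$ by $\eta_j$ and preserves the inequality $L(\b)-\hat L\leq\d^2$.
\item[ii.] At each level, Procedure~\ref{alg:step} fails at most $166(m+1)^3$ times.
\end{itemize}
\end{theorem}

The reason is that, among sufficiently many anchors, one must have weights close to an affine combination of the weights of \emph{later} anchors. Later anchors are far more accurate, and their combination provides an accurate point within reach of the earlier Newton step. The algorithm never has to compute this combination. The pattern of long steps interrupted by a bounded number of events goes back to \citet{VY}. Detecting vanishing variables from their decay is a standard device in interior point methods \citep{ETZ}.

Each level $j<J$ is called twice for every failure at level $j+1$, and $J\leq\log\log(1/\e)$. One anchored step solves at most $m+4$ linear programs and one linear system. This gives the following count, which does not rely on Theorem~LP.

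\begin{corollary}\label{cor:count}
Algorithm~\ref{alg:AN} takes $O(m^3)$ basic steps. Apart from these, it solves $O(m^4\log\log(1/\e))$ linear programs and linear systems, each with $O(N)$ variables and constraints.
\end{corollary}

\section{Exact selection of groups and signs}\label{sec:exact}

Let $\mathcal K$ be the set of groups that are nonzero in at least one minimizer. By Theorem~1 of \citet{FD}, each such group has the same direction in all minimizers in which it is nonzero. Averaging minimizers therefore gives one whose support contains all the others. We denote its sign vector by $\hat{\mathbf s}\in\{-1,0,1\}^p$.

\begin{theorem}\label{thm:exact}
If $X,y,\l_1,\l_2$ are rational, with total bit length $s$, then $\mathcal K$ and $\hat{\mathbf s}$ can be computed exactly in $s^{O(1)}$ operations.
\end{theorem}

For $K=1$, this replaces the search over $3^{p_1}$ sign vectors by a polynomial computation, after which one line search gives the block optimum. The main content of the theorem is that the cost stays polynomial as $K$ grows. The use of exact arithmetic reflects a real feature of the problem, as the next result shows.

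\begin{theorem}\label{thm:hard}
PosSLP reduces in polynomial time to deciding whether a given group belongs to $\mathcal K$, already for the group lasso.
\end{theorem}

Together with the characterization of \citet{ABKM}, the two theorems give:

\begin{corollary}\label{cor:complete}
For rational data, deciding whether a given group belongs to $\mathcal K$ is equivalent to PosSLP under polynomial-time Turing reductions.
\end{corollary}

\section{Discussion}\label{sec:disc}

The rate in Theorem~\ref{thm:main} cannot be improved. This follows from Liouville's classical argument, applied to an instance that \citet{FD} use for another purpose.

\begin{example}
Take one group, with $X=I_2$, $y=(1,1)^\top$, $\l_1=1$ and $\l_2=0$. Both optimal coefficients equal $1-1/\sqrt2$. A number computed from these data and finitely many rational constants in $T$ operations is a fraction with denominator $b\leq2^{2^{T+O(1)}}$. Its distance from $1-1/\sqrt2$ is at least a constant multiple of $b^{-2}$. Accuracy $\e$ therefore requires $T\geq\log\log(1/\e)-O(1)$.
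\end{example}

Our results are statements about worst-case complexity. The exponent inherited from Theorem~LP is large, the operations are exact, and we do not claim that the AN algorithm competes with group-wise descent at ordinary precision. By Corollary~\ref{cor:complete}, exact selection is possible in polynomially many \emph{bit} operations if and only if PosSLP is in P.

It remains open whether $\log\kappa$ can be replaced by $\log\log\kappa$. The parameter enters only through the bound~(\ref{eqn:lip}) below, which converts an accurate residual into accurate directions for all groups. That bound is also the step that would need replacing in order to treat overlapping groups.

\section{Appendix}\label{sec:app}

We first record two identities and a bound that are used throughout. Let $u=v(\hat\b)$, which depends only on $\hat y$. The subgradient conditions for~(\ref{eqn:L}) say that $X_k^\top u_0=\l_1a_k+\l_2b_k$, with $a_k\in\partial\|\hat\b_k\|_2$ and $b_k\in\partial\|\hat\b_k\|_1$. If $\hat\b_k\neq0$, soft thresholding this vector gives exactly $\l_1a_k$. If $\hat\b_k=0$, it gives a vector whose entries are no larger in absolute value than those of $\l_1a_k$. Hence, for every minimizer,
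\begin{equation}\label{eqn:kkt}
w_k(\hat\b)=\hat t_ku_k\quad(0\leq k\leq m)\;\;,
\end{equation}
and $\|u_k\|_2\leq1$ for $k\geq1$. So $\sigma_k=\frac12(1-\|u_k\|_2^2)$ satisfies $\sigma_k\geq0$ and $\sigma_k\hat t_k=0$ for $k\geq1$.

For any $v$ of the form $v(\b^0)$, the definitions give $\sum_{k=0}^mv_k^\top w_k=v_0^\top y$, so $\Lambda_v$ does not depend on $\b$. In particular $\ell$ is finite. Also, $\Lambda_u(z)-\sigma^\top t$ is constant, and evaluating~(\ref{eqn:split}) at $\hat z$ shows that the constant is $\hat L$. With the affine functions $e_k(z)=w_k-t_ku_k$, we obtain
\begin{equation}\label{eqn:gap}
\Delta(z)=\sigma^\top t+\sum_{k=0}^m\frac{\|e_k(z)\|_2^2}{2t_k}\;\;.
\end{equation}
Keeping only the term $k=0$ and minimizing over $t$ gives $\frac12\|X\b-\hat y\|_2^2\leq L(\b)-\hat L$. The scalar maps $c\mapsto\{c\}_{\l_2}$ and $c\mapsto c-\{c\}_{\l_2}$ are $1$-Lipschitz, so the choice of $M$ gives
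\begin{equation}\label{eqn:lip}
\|v(\b)-u\|_\infty\leq\tfrac12M\|X\b-\hat y\|_2\leq M\big(L(\b)-\hat L\big)^{1/2}\;\;.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:polytope}]
(i) The vectors $w_0,\dots,w_m$ have at most $N$ entries in total. For $z\in P(\b^0,\d)$, each entry contributes at most $\rho^2/2$ to the sum in~(\ref{eqn:split}), so $G(z)\leq\ell+N\rho^2/2$. Next, evaluate the objective defining $\ell$ at $\hat z$, and apply $\rho|a|\leq a^2/(2\hat t_k)+\rho^2\hat t_k/2$ to each entry $a$ of $w_k-\hat t_kv_k$. This gives $\ell\leq\hat L+N\rho^2/2$. Hence $\Delta(z)\leq N\rho^2$.

(ii) By~(\ref{eqn:lip}), $\|v-u\|_\infty\leq\rho$. By~(\ref{eqn:kkt}), $\hat z$ then satisfies $\|w_k-\hat t_kv_k\|_\infty\leq\rho\hat t_k$. For every $z$ with $t\geq0$,
\begin{align*}
\hat L\leq\Lambda_u(z)&=\Lambda_v(z)+\sum_{k=0}^m\left((u_k-v_k)^\top(w_k-t_kv_k)-\tfrac12t_k\|u_k-v_k\|_2^2\right)\\
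&\leq\Lambda_v(z)+\rho\sum_{k=0}^m\|w_k-t_kv_k\|_1\;\;.
\end{align*}
Thus $\ell\geq\hat L=G(\hat z)\geq\Lambda_v(\hat z)$, and $\hat z\in P(\b^0,\d)$.

(iii) We use the sawtooth approximation of the square \citep{Yar,BHH}. Let $I=10\log M$. For each entry $a$ of each $w_k-t_kv_k$, add variables $g_0,\dots,g_I$ to $P(\b^0,\d)$, subject to
$$|a|\leq\rho g_0\;\;,\qquad g_0\leq t_k\;\;,\qquad 0\leq g_i\leq2\min\{g_{i-1},t_k-g_{i-1}\}\quad(1\leq i\leq I)\;\;.$$
In~(\ref{eqn:split}), replace $a^2/(2t_k)$ by $\frac12\rho^2\big(g_0-\sum_{i=1}^I4^{-i}g_i\big)$, and minimize the resulting affine function.

If $t_k=0$, both expressions vanish. Otherwise put $\gamma_i=g_i/t_k\in[0,1]$ and $h(\gamma)=\gamma(1-\gamma)$. When $\gamma_i=2\min\{\gamma_{i-1},1-\gamma_{i-1}\}$, we have $4h(\gamma_{i-1})=\gamma_i+h(\gamma_i)$. The right side increases with $\gamma_i$ on $[0,1]$, so $4h(\gamma_{i-1})\geq\gamma_i+h(\gamma_i)$ for all feasible values. Iterating,
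$$\gamma_0-\sum_{i=1}^I4^{-i}\gamma_i\geq\gamma_0^2+4^{-I}h(\gamma_I)\;\;,$$
with equality when $\gamma_1,\dots,\gamma_I$ are successively chosen as large as possible. So the replacement is never smaller than $a^2/(2t_k)$, and some feasible choice exceeds $a^2/(2t_k)$ by at most $\rho^24^{-I}$. Since $\hat z$ is feasible by~(ii), the solution $z$ satisfies $\Delta(z)\leq N\rho^24^{-I}\leq M^{-16}\d^2$.
\end{proof}

The following lemma says that the Newton step finds an accurate point whenever one exists with nearly the same weights.

\begin{lemma}\label{lem:newton}
Let $0<\theta\leq1/100$, $t^1>0$ and $\Delta(z^1)\leq\mu$. Suppose that some $z'$ has $r(z')\leq\theta$ and $\Delta(z')\leq5\theta\mu$. Then the minimizer $z^+$ of~(\ref{eqn:newton}) has $t^+>0$ and $\Delta(z^+)\leq25\theta\mu$.
\end{lemma}

\begin{proof}
The function $\Phi$ is a strictly convex quadratic, since $r^2$ is strictly convex in $t$ and $w_1,\dots,w_K$ determine $\b$. Consider any $z$ with $r=r(z)\leq\frac14$, so that $\frac34t^1\leq t\leq\frac54t^1$. By~(\ref{eqn:split}) and~(\ref{eqn:gap}),
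\begin{align*}
G(z)-\Lambda_{\bar v}(z)&=\sum_{k=0}^m\frac{t_k}2\Big\|\frac{w_k}{t_k}-\bar v_k\Big\|_2^2\\
&\leq\sum_{k=0}^mt_k\Big\|\frac{w_k}{t_k}-u_k\Big\|_2^2+\sum_{k=0}^mt_k\|\bar v_k-u_k\|_2^2\leq2\Delta(z)+3\mu\;\;.
\end{align*}
The sum in~(\ref{eqn:newton}) is the first sum above with its $k$th term multiplied by $t_k/t_k^1\in[1-r,1+r]$. Therefore
\begin{equation}\label{eqn:model}
\left|\Phi(z)-\hat L-\Delta(z)-\mu r^2/\theta\right|\leq r\,(2\Delta(z)+3\mu)\;\;.
\end{equation}
At $z'$ this gives $\Phi(z')-\hat L\leq(9+10\theta)\theta\mu\leq10\theta\mu$. For any $z$ with $r\leq\frac14$ it gives
$$\Phi(z)-\hat L\geq\tfrac12\Delta(z)+\mu(r^2/\theta-3r)\;\;.$$
The right side exceeds $10\theta\mu$ when $r=\frac14$. By convexity, $\Phi\leq\Phi(z')$ on the segment from $z'$ to $z^+$, so this segment contains no point with $r=\frac14$. Hence $r(z^+)<\frac14$. As $r^2/\theta-3r\geq-9\theta/4$, we conclude that $\Delta(z^+)\leq2(10+\frac94)\theta\mu\leq25\theta\mu$.
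\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fail}]
(i) The inequality holds initially, since $L(0)\leq\frac12$. A basic step preserves it by Theorem~\ref{thm:polytope}(iii). By Theorem~\ref{thm:polytope}(i), a successful anchored step returns $\b$ with $L(\b)-\hat L\leq NM^{-2}\eta^2\d^2\leq\eta^2\d^2$. The case of failure follows by induction on $j$, since $\eta_{j-1}^2=\eta_j$.

(ii) Fix a level, write $\eta\leq M^{-8}$ for its parameter, and fix a minimizer $\hat z$. Between consecutive calls at this level, $\d$ is multiplied by at most $\eta$. By Theorem~\ref{thm:polytope}(ii), $\hat z\in P(\b,\d)$ at every call, so $mt^c\geq\hat t$. The vectors $W$ and $R$ are positive and never increase, and after each update of $W$,
\begin{equation}\label{eqn:inv}
\hat t\leq W\leq R\;\;,\qquad W\leq mt^c\;\;.
\end{equation}
Adding $\d^2$ to the weights increases $G$ by at most $m\d^2/2$. Theorem~\ref{thm:polytope}(i) and convexity therefore show that $\Delta(z^c)$, $\Delta(z^a)$ and $\Delta(z^1)$ are all at most $\mu=M^3\d^2$.

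\emph{Step 1: there are at most $m$ resets.} At a reset, $\hat z$ is not an admissible anchor, so some $k\in F$ has $\hat t_k>\eta^8W_k$. The reset sets $R_k$ to this value of $W_k$. At all later calls we then have $W_k\geq\hat t_k>\eta^8R_k$, so $k$ never belongs to $F$ again. Each reset thus uses up a different index.

Between resets, $R$ is constant and $F$ can only grow. The calls without a reset therefore fall into at most $(m+1)^2$ \emph{epochs}, in each of which $R$ and $F$ are constant. Let $T=33m+1$. It suffices to show that an epoch contains fewer than $5T$ failures, because $m+5T(m+1)^2\leq166(m+1)^3$.

Suppose otherwise. Keep every fifth failure of the epoch, number these calls $1,\dots,T$, and write $z^{(l)}=(\b^{(l)},t^{(l)})$ for their anchors.

\emph{Step 2: one anchor is close to a combination of later ones.} We use the determinant argument familiar from sequential least squares \citep{LW}, with time reversed. Define $d^l\in[-1,1]^m$ by $d_k^l=(t_k^{(l)}-t_k^{(T)})/R_k$ for $k\notin F$, and $d_k^l=0$ for $k\in F$. Let
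$$H_i=\eta^{32}I_m+\sum_{l=i}^Td^l(d^l)^\top\;\;.$$
Then $H_T=\eta^{32}I_m$, and the eigenvalues of $H_1$ are at most $1+mT\leq\eta^{-1}$. Hence
$$\prod_{i=1}^{T-1}\left(1+(d^i)^\top H_{i+1}^{-1}d^i\right)=\frac{\det H_1}{\det H_T}\leq\eta^{-33m}\;\;.$$
There are $33m$ factors, so some $i<T$ has $(d^i)^\top H_{i+1}^{-1}d^i\leq\eta^{-1}$. Fix this $i$. Put $q=H_{i+1}^{-1}d^i$, and $c_l=q^\top d^l$ for $i<l<T$. Then
$$d^i=\eta^{32}q+\sum_{i<l<T}c_ld^l\;\;,\qquad \eta^{32}\|q\|_2^2+\sum_{i<l<T}c_l^2=q^\top d^i\leq\eta^{-1}\;\;.$$
Set $c_T=1-\sum_{i<l<T}c_l$ and $\Gamma=\sum_{l>i}|c_l|$. It follows that
\begin{equation}\label{eqn:comb}
\Big\|d^i-\sum_{l>i}c_ld^l\Big\|_2\leq\eta^{15}\;\;,\qquad 1+\Gamma\leq2+2\sqrt{T/\eta}\leq\eta^{-1}\;\;.
\end{equation}

From now on, $\d,\mu,W,z^c,z^1$ refer to call $i$, and $\theta=\eta^3$. Define
$$\tilde z=\sum_{l>i}c_lz^{(l)}\;\;,\qquad z'=(1-\theta)\tilde z+\theta z^c\;\;.$$
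The weights $\tilde t$ of $\tilde z$ may be negative. We show that $z'$ nevertheless meets the conditions of Lemma~\ref{lem:newton}.

\emph{Step 3: $r(z')\leq\theta$.} For $k\notin F$, (\ref{eqn:comb}) gives $|\tilde t_k-t_k^{(i)}|\leq\eta^{15}R_k\leq\eta^7W_k$. For $k\in F$ we have $0\leq t_k^{(l)}\leq\eta^8W_k$ for all $l\geq i$, since the upper bounds never increase. So again
$$|\tilde t_k-t_k^{(i)}|\leq(1+\Gamma)\eta^8W_k\leq\eta^7W_k\;\;.$$
Now $t'-t^1=(1-\theta)(\tilde t-t^{(i)})$, and $t_k^1\geq\theta t_k^c\geq\eta^3W_k/m$ by~(\ref{eqn:inv}). Thus $r(z')\leq m^{3/2}\eta^4\leq\theta$. In particular $t_k'\geq\frac12t_k^1\geq\frac12\theta t_k^c$, which also holds for $k=0$.

\emph{Step 4: $\Delta(z')\leq5\theta\mu$.} Each retained call $l>i$ comes at least five calls after call $i$, so $\Delta(z^{(l)})\leq\eta^{10}\mu$. Set $W_0=1$. Since $t^{(l)}\leq W$, identity~(\ref{eqn:gap}) gives
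$$0\leq\sigma^\top t^{(l)}\leq\eta^{10}\mu\;\;,\qquad \|e_k(z^{(l)})\|_2^2\leq2\eta^{10}\mu W_k\quad(0\leq k\leq m)\;\;.$$
The $e_k$ are affine, the $c_l$ sum to one, and $\Gamma\leq\eta^{-1}$. Hence $\sigma^\top\tilde t\leq\eta^9\mu$ and $\|e_k(\tilde z)\|_2^2\leq2\eta^8\mu W_k$. Using Step~3 and $W_k\leq mt_k^c$,
$$\frac{\|e_k(z')\|_2^2}{2t_k'}\leq\frac{2\|e_k(\tilde z)\|_2^2+2\theta^2\|e_k(z^c)\|_2^2}{\theta t_k^c}\leq4m\eta^5\mu+4\theta\,\frac{\|e_k(z^c)\|_2^2}{2t_k^c}\;\;.$$
Also $\sigma^\top t'\leq\eta^9\mu+\theta\sigma^\top t^c$. Summing these bounds in~(\ref{eqn:gap}),
$$\Delta(z')\leq\left(\eta^9+4m(m+1)\eta^5\right)\mu+4\theta\Delta(z^c)\leq5\theta\mu\;\;.$$

Lemma~\ref{lem:newton} now shows that the Newton step of call $i$ gives
$$L(\b^+)-\hat L\leq25\eta^3M^3\d^2\leq(\eta\d/M^2)^2\;\;,$$
because $\eta\leq M^{-8}$ and $M\geq25$. By Theorem~\ref{thm:polytope}(ii), $P(\b^+,\eta\d/M^2)$ is not empty. So call $i$ succeeds, which is a contradiction.
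\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The first inequality was noted after~(\ref{eqn:gap}). By Theorem~\ref{thm:fail}(i), the output of Algorithm~\ref{alg:AN} satisfies
$$L(\b)-\hat L\leq\eta_J^2\leq\e M^{-8}\leq\e/n\leq\e\|y\|_2^2\;\;,$$
and the final inequality $L(\b)-\hat L\leq\e\|y\|_2^2$ is unaffected by undoing the normalization. The number $M$ is found by doubling and comparing squares. By Theorem~LP, a basic step costs $(N\log M)^{O(1)}$ operations, and every other linear program or linear system costs $N^{O(1)}$. Corollary~\ref{cor:count} and $\log M=O(\log(N\kappa))$ give the stated bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
We use a consequence of quantifier elimination \citep{BPR}. Suppose that a nonzero real number is the only solution of a first-order formula of bit length $S$, with rational coefficients, polynomials of degree at most two, and at most two blocks of quantifiers. Then it is a root of a nonzero integer polynomial whose coefficients have $2^{S^{O(1)}}$ bits. Its absolute value is therefore at least $2^{-2^{S^c}}$, for an absolute constant $c$.

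Let $f(\b)$ be an entry of $\b$ or its negative. It suffices to decide, for each of these $2p$ functions, whether $\phi=\max_{\hat B}f$ is positive. With auxiliary variables for norms and subgradients, the graph of $L$ and the set $\hat B$ have existential descriptions of degree two and length $s^{O(1)}$. Saying that $\phi$ is attained and not exceeded takes one existential and one universal block. So there is $h=s^{O(1)}$, depending only on $s$, such that either $\phi\leq0$ or $\phi\geq\tau:=2^{-2^h}$.

If $\phi\leq0$, then $\gamma=\min\{L(\b)-\hat L:f(\b)\geq\tau\}$ is attained and positive, because $L$ is coercive. The number $\tau$ is described by $h$ repeated squarings, so $\gamma$ is also defined by a formula of the above kind with length $s^{O(1)}$. Hence $\gamma\geq\tau':=2^{-2^{h'}}$ for some $h'=s^{O(1)}$ depending only on $s$.

Compute $\tau$ and $\tau'$ by squaring, and run Algorithm~\ref{alg:AN} with $\e=\tau'$. Since $\log\kappa=s^{O(1)}$, this takes $s^{O(1)}$ operations. The final $\d$ is at most $\min\{\tau',M^{-8}\}$, so $NM^2\d^2<\tau'$. Now maximize $f$ over $P(\b,\d)$. If $\phi>0$, the maximum is at least $\tau$, by Theorem~\ref{thm:polytope}(ii). If $\phi\leq0$, it is less than $\tau$, by Theorem~\ref{thm:polytope}(i) and the bound on $\gamma$.
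\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
Let $a$ be the integer computed by the given program. Replacing $a$ by $2a-1$, we may assume $a\neq0$. Let the program have $S$ steps, and put $d=2S+1$ and $\omega=10^{-3}d^{-2}$.

Represent each integer in the program as a quotient with positive denominator, starting from $1=\omega/\omega$ and using the usual rules for fractions. This produces numbers $\zeta_1=\omega,\zeta_2,\dots,\zeta_d$. Each $\zeta_k$ with $k\geq2$ is a product of two earlier ones, or a sum or difference of two such products, so $|\zeta_k|\leq\omega$. With $\zeta_0=1$, we can write $\zeta_0\zeta_k=Q_k(\zeta)$ for explicit quadratic forms $Q_k$ on $\R^{d+1}$. Here $Q_1(\xi)=\omega\xi_0^2$, and the other forms do not involve $\xi_0$. Let $\zeta_o$ be the numerator representing $a$.

Define symmetric matrices by $S_0=0$ and
$$\xi^\top S_k\xi=\tfrac14\left(\xi_0\xi_k-Q_k(\xi)\right)\quad(1\leq k\leq d)\;\;,\qquad \xi^\top S_{d+1}\xi=\tfrac14\xi_0\xi_o\;\;.$$
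Each has operator norm less than one. We can find rational matrices $X_0,\dots,X_{d+1}$ with $X_kX_k^\top=I+S_k$ in polynomial time. To do so, diagonalize each form over the rationals, and write each positive pivot $b/b'=bb'/(b')^2$ as a sum of rational squares, using the binary expansion of $bb'$. These matrices are the groups. Take $\l_1=1$, $\l_2=0$ and $y=\mathbf e_0+A_0\mathbf 1$, where $\mathbf e_0,\dots,\mathbf e_d$ is the standard basis and $A_0$ has columns $\mathbf e_0$ and $\mathbf e_0+\mathbf e_k/8$, $1\leq k\leq d$.

Now fix $\xi=\zeta/\|\zeta\|_2$. Then $\|X_k^\top\xi\|_2=1$ for $0\leq k\leq d$, while $\|X_{d+1}^\top\xi\|_2-1$ has the sign of $a$. Let $A$ have columns $(I+S_k)\xi$, $0\leq k\leq d$. The $k$th column of $A_0$ is within $\omega/4$ of $(I+S_k)\mathbf e_0$, and $\|\xi-\mathbf e_0\|_2\leq\sqrt d\,\omega$. So $\|A-A_0\|\leq5d\omega$ in operator norm. Direct inversion gives $\|A_0^{-1}\|\leq17\sqrt d$, and therefore $\|A^{-1}\|\leq34\sqrt d$. The vector $\alpha=A^{-1}(y-\xi)$ thus satisfies
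$$\|\alpha-\mathbf 1\|_2=\left\|A^{-1}\big((A_0-A)\mathbf 1+\mathbf e_0-\xi\big)\right\|_2\leq34\sqrt d\cdot9d^{3/2}\omega<1\;\;,$$
so its entries are positive.

Set $\b_k=\alpha_kX_k^\top\xi$ for $0\leq k\leq d$, and $\b_{d+1}=0$. The residual is $y-A\alpha=\xi$, and $X_k^\top\xi=\b_k/\|\b_k\|_2$ for $k\leq d$. So $\b$ is optimal subject to $\b_{d+1}=0$, and every such constrained minimizer has residual $\xi$.

If $a<0$, then $\|X_{d+1}^\top\xi\|_2<1$. Then $\b$ is optimal for the full problem, and the strict inequality forces group $d+1$ to vanish in every minimizer. If $a>0$, then $\|X_{d+1}^\top\xi\|_2>1$, so no minimizer has $\b_{d+1}=0$. Hence $d+1\in\mathcal K$ if and only if $a>0$.
\end{proof}

\end{document}
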